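\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\rr}{\mathfrak{r}}

\begin{document}

\title{On the staircase associated to the joint spectral radii of an arbitrary pair of matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A_0,A_1$ be complex $d\times d$ matrices with nonzero joint spectral radius. We show that, outside a closed set of weights $\alpha>0$ of Hausdorff dimension zero, the joint spectral radius of $(A_0,\alpha A_1)$ is locally a constant multiple of a rational power $\alpha^{p/q}$, and every sequence of maximal growth uses $A_1$ with frequency $p/q$. Morris and Sidorov proved this for a class of non-negative $2\times2$ pairs whose optimal sequences are Sturmian. We need no assumption on dimension, positivity or the form of the optimal sequences. We also show that for all $k$-tuples of $d\times d$ matrices outside a set of Hausdorff codimension at least one, the sequences of maximal growth share a single rational vector of letter frequencies. Examples show that the exceptional set of weights can have positive box dimension, that the result fails for infinite compact sets of matrices, and that a rational frequency does not imply the existence of a periodic optimal sequence.
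\end{abstract}

\section{Introduction}

The \emph{joint spectral radius} of a bounded set $\sA$ of complex $d\times d$ matrices is the number
\[
\varrho(\sA):=\lim_{n\to\infty}\sup\left\{\|B_n\cdots B_1\|^{1/n}\colon B_j\in\sA\right\}.
\]
It was introduced by G.-C.~Rota and G.~Strang \cite{RS}, and its theory and applications are surveyed in \cite{Jungers}. When $\sA$ is finite, the growth rate $\varrho(\sA)$ is achieved by the partial products of at least one infinite sequence of elements of $\sA$. A basic problem is to describe these optimal sequences.

If one of them is periodic, then $\sA$ is said to have the \emph{finiteness property}. J.~Lagarias and Y.~Wang \cite{LW} conjectured that this is always so. T.~Bousch and J.~Mairesse \cite{BM} disproved the conjecture, and further counterexamples followed in \cite{BTV,Koz,HMST}. These constructions share a mechanism. One matrix of a pair is multiplied by a weight $\alpha$, and as $\alpha$ varies, the frequency $\rr(\alpha)$ with which this matrix occurs in optimal sequences is forced through irrational values. Counterexamples are nevertheless expected to be rare: M.~Maesumi \cite{Mae} conjectured that they form a set of Lebesgue measure zero.

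I.~D.~Morris and N.~Sidorov \cite{MS} determined how often this mechanism operates in the families where it was discovered. They showed that $\rr$ is a Devil's staircase, and that the weights at which it is irrational form a set of Hausdorff dimension zero. (For one family this had been stated without proof in \cite{BM}.) Their theorem concerns non-negative $2\times2$ matrices for which the optimal sequences are known in advance to be Sturmian, and its proof relies on the continued fraction structure of those sequences. O.~Jenkinson and M.~Pollicott \cite{JP} and P.~Laskawiec \cite{Las} later found open sets of $2\times2$ pairs with Sturmian optimal sequences. For general matrices, Morris \cite{MoMather} proved that the optimal frequency is continuous where it is well defined, but we know of no published result on the values which it takes.

In this paper we show that the dimension theorem of \cite{MS} holds for \emph{every} pair of matrices with nonzero joint spectral radius, in every dimension. The function $\rr$ may have jumps, and it may have only finitely many steps. It is, however, always locally constant and rational outside a closed set of Hausdorff dimension zero. Whenever it is continuous and not constant, it is therefore a Devil's staircase.

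We then allow any finite number of matrices and let all of their entries vary. We prove that, outside a set of Hausdorff codimension at least one, all optimal sequences have the same rational letter frequencies. Thus irrational letter frequencies are confined to codimension one, in every dimension.

The main input is a theorem of Morris \cite{MoRapid}, which builds on work of X.~Bressaud and A.~Quas \cite{BQ}. It states that periodic products of length at most $n$ approximate the joint spectral radius with an error smaller than any power of $1/n$. It does not identify these products, and it is not uniform in the matrices. We use only the fact that their letter frequencies are fractions with denominator at most $n$. At a weight where $\rr$ satisfies any H\"older condition, convexity forces these fractions to converge so quickly that they are eventually constant, and a monotone function satisfies such a condition outside a set of dimension zero. The general principle that rapid periodic approximation produces a complete staircase is not new. It underlies \cite{MS}, and also the proof by T.~Shi and J.~Xue \cite{SX} of Aubry's completeness conjecture for twist maps with uniformly hyperbolic minimal configurations. Those arguments depend on hyperbolicity and on optimal orbits being ordered like those of a rotation, and neither property is available here.

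Finally we give three examples which mark the limits of the results. One of them shows that rational frequencies do not imply the finiteness property, so our theorems do not prove Maesumi's conjecture. We also leave open the question raised in \cite{MS} of whether, in the family studied there, a rational weight can have an irrational frequency.

\section{Notation and statement of results}

Fix integers $k\ge2$ and $d\ge1$. By a \emph{tuple} we mean a $k$-tuple $\sA=(A_0,\dots,A_{k-1})$ of complex $d\times d$ matrices. It is \emph{irreducible} if its members have no common invariant subspace other than $\{0\}$ and $\mathbb{C}^d$. We write $\rho$ for the ordinary spectral radius and $\|\cdot\|$ for the Euclidean operator norm.

For a nonempty word $u=u_1\cdots u_n$ over the alphabet $\{0,\dots,k-1\}$, let $|u|:=n$, let $|u|_i$ be the number of occurrences of the letter $i$, and put
\[
\cA(u):=A_{u_n}\cdots A_{u_1},\qquad \varsigma(u):=\frac{1}{|u|}\left(|u|_0,\dots,|u|_{k-1}\right).
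\]
If $x$ is an infinite sequence of letters, $x|n$ denotes its prefix of length $n$. We say that $x$ has \emph{frequency vector} $\nu$ if $\varsigma(x|n)\to\nu$. As in \cite{MS}, we call $x$ \emph{weakly extremal} for $\sA$ if $\|\cA(x|n)\|^{1/n}\to\varrho(\sA)$. Thus $\sA$ has the finiteness property precisely when some periodic sequence is weakly extremal, or equivalently when $\rho(\cA(u))^{1/|u|}=\varrho(\sA)$ for some word $u$.

For a pair $(A_0,A_1)$ with nonzero joint spectral radius and $\alpha>0$, write $\varrho(\alpha):=\varrho(A_0,\alpha A_1)$. We shall see that $\log\varrho(\alpha)$ is a convex function of $\log\alpha$. We define the \emph{$1$-ratio} $\rr(\alpha)$ to be its right derivative with respect to $\log\alpha$. By part (i) below, this agrees with the function of the same name in \cite{MS}. Let $E$ be the set of $\alpha>0$ which have no neighbourhood on which $\rr$ is constant. This set is closed in $(0,\infty)$, and we call the connected components of its complement \emph{steps}. Our main result is the following.

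\begin{theorem}\label{main}
Let $A_0,A_1$ be complex $d\times d$ matrices with $\varrho(A_0,A_1)>0$.
\begin{enumerate}
\item The function $\rr\colon(0,\infty)\to[0,1]$ is non-decreasing. If it is continuous at $\alpha$, then the letter $1$ has frequency $\rr(\alpha)$ in every weakly extremal sequence for $(A_0,\alpha A_1)$.
\item The set $E$ has Hausdorff dimension zero. On each step $\rr$ takes a rational value $p/q$, and $\varrho(\alpha)$ is a constant multiple of $\alpha^{p/q}$. In particular $\rr^{-1}([0,1]\setminus\Q)$ has Hausdorff dimension zero.
\item The set of weakly extremal sequences for $(A_0,\alpha A_1)$ is the same for all $\alpha$ in a given step.
\item If the pair is irreducible and $\alpha\notin E$, then there are $C,\delta>0$ such that every word $u$ satisfies
\[
\alpha^{|u|_1}\|\cA(u)\|\le C\varrho(\alpha)^{|u|}\exp\Big(-\delta\,\big||u|_1-\rr(\alpha)|u|\big|\Big).
\]
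\end{enumerate}
\end{theorem}

Part (iv) says that if a product has norm within a bounded factor of the maximum, then its number of $1$'s is within a bounded distance of $\rr(\alpha)|u|$.

Recall that a binary sequence is \emph{Sturmian} if it is balanced and recurrent, and that a Sturmian sequence with rational frequencies is periodic \cite[Theorem~2.1]{MS}.

\begin{corollary}\label{fin}
Let $A_0,A_1$ be as in Theorem~\ref{main}. The set of $\alpha>0$ for which $(A_0,\alpha A_1)$ lacks the finiteness property either has Hausdorff dimension zero or contains a whole step. If for every $\alpha>0$ some Sturmian sequence is weakly extremal, then the first alternative holds.
\end{corollary}

We turn to general tuples. For $t=(t_0,\dots,t_{k-1})\in\R^k$ let
\[
\sA_t:=(e^{t_0}A_0,\dots,e^{t_{k-1}}A_{k-1}),
\]
and let $\cA_t(u)$ be the corresponding products. If $\varrho(\sA)>0$ we define $\beta(t):=\log\varrho(\sA_t)$.

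\begin{definition}
A tuple $\sA$ is \emph{locked} at $\nu\in\Q^k$ if $\varrho(\sA)>0$ and $\beta(t)=\beta(0)+\langle\nu,t\rangle$ for all $t$ in a neighbourhood of $0$.
\end{definition}

By Lemma~\ref{affine} below, every weakly extremal sequence of such a tuple has frequency vector $\nu$, and small changes of the weights do not alter the set of weakly extremal sequences.

\begin{theorem}\label{weights}
Let $\sA$ be a tuple with $\varrho(\sA)>0$.
\begin{enumerate}
\item The set of $t\in\R^k$ for which $\sA_t$ is not locked is closed and has Hausdorff dimension at most $k-1$.
\item If $c\in\Z^k$, then outside a closed set of Hausdorff dimension zero the function $s\mapsto\beta(sc)$ is locally affine with rational slope.
\item If $c\in\R^k$, then the second derivative of $s\mapsto\beta(sc)$ is a measure concentrated on a set of Hausdorff dimension zero.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{all}
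Let $\mathcal{T}$ be the space of all $k$-tuples of real $d\times d$ matrices, or of all $k$-tuples of complex $d\times d$ matrices, and let $N$ be its real dimension.
\begin{enumerate}
\item For each $\sA\in\mathcal T$ outside a set of Hausdorff dimension at most $N-1$, all weakly extremal sequences have the same frequency vector, and this vector is rational.
\item Lebesgue almost every $\sA\in\mathcal{T}$ is locked. The locked tuples also contain an open dense subset of $\mathcal T$ on which the frequency vector is locally constant.
\end{enumerate}
\end{theorem}

The bound $N-1$ is attained already when $d=1$, where two scalars may tie for the largest modulus. Our last theorem shows that three natural strengthenings of Theorem~\ref{main} are false.

\begin{theorem}\label{examples}\hfill
\begin{enumerate}
\item There is a pair of real $4\times4$ matrices for which $E\cap[1,2]$ has lower box dimension at least $1/5$.
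\item There are compact sets $\mathsf K_0,\mathsf K_1$ of real $2\times2$ matrices such that, for $1<\alpha<e^{1/4}$, the derivative of $\log\varrho(\mathsf K_0\cup\alpha\mathsf K_1)$ with respect to $\log\alpha$ is $2\arctan(2\log\alpha)$.
\item There is a pair of real $6\times6$ matrices such that $\rr\equiv1/2$, but $(A_0,\alpha A_1)$ lacks the finiteness property for every $\alpha>0$.
\end{enumerate}
\end{theorem}

\section{Convex analysis and the 1-ratio}

In this section we relate letter frequencies to the derivatives of $\beta$. We first state the known results on the joint spectral radius which we use.

\begin{theorem}[Berger and Wang \cite{BW}]\label{BW}
For every bounded set $\sA$ of complex $d\times d$ matrices,
\[
\varrho(\sA)=\sup\left\{\rho(B_n\cdots B_1)^{1/n}\colon n\ge1,\ B_j\in\sA\right\}.
\]
\end{theorem}

\begin{theorem}[Morris {\cite[Theorem~1.2]{MoRapid}}]\label{Mo}
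For every tuple $\sA$ and every $r>0$,
\[
\varrho(\sA)-\max_{1\le|u|\le n}\rho(\cA(u))^{1/|u|}=O(n^{-r})\qquad\text{as }n\to\infty.
\]
The implied constant may depend on $\sA$ and $r$.
\end{theorem}

\begin{theorem}[see Wirth \cite{Wirth}, and also \cite{Jungers}]\label{Wi}
The function $\varrho$ is continuous on the space of tuples, and locally Lipschitz on the open set of irreducible tuples. If $\sA$ is irreducible, then there is $C>0$ such that $\|\cA(u)\|\le C\varrho(\sA)^{|u|}$ for every word $u$.
\end{theorem}

For the rest of the section we fix a tuple $\sA$ with $\varrho(\sA)>0$. Every word satisfies
\begin{equation}\label{scale}
\cA_t(u)=e^{|u|\langle\varsigma(u),t\rangle}\cA(u),
\end{equation}
and so Theorem~\ref{BW} gives
\begin{equation}\label{sup}
\beta(t)=\sup_u\left(\frac{\log\rho(\cA(u))}{|u|}+\langle\varsigma(u),t\rangle\right).
\end{equation}
Each $\varsigma(u)$ is a probability vector. It follows that $\beta$ is finite, convex and Lipschitz on $\R^k$.

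\begin{lemma}\label{freq}
If $\beta$ is differentiable at $t$, then every weakly extremal sequence for $\sA_t$ has frequency vector $\nabla\beta(t)$.
\end{lemma}

\begin{proof}
Let $x$ be weakly extremal for $\sA_t$, and let $\nu$ be an accumulation point of $\varsigma(x|n)$. By \eqref{scale}, for every $t'\in\R^k$ we have
\[
\beta(t')\ge\limsup_{n\to\infty}\frac1n\log\|\cA_{t'}(x|n)\|\ge\beta(t)+\langle\nu,t'-t\rangle.
\]
Thus $\nu$ is a subgradient of $\beta$ at $t$, and so $\nu=\nabla\beta(t)$.
\end{proof}

\begin{lemma}\label{affine}
Suppose that $\beta$ agrees on an open set $U\subset\R^k$ with an affine function of gradient $\nu$. Then the tuples $\sA_t$ with $t\in U$ all have the same weakly extremal sequences, and these have frequency vector $\nu$. If $\sA$ is irreducible and $t\in U$, then there are $C,\delta>0$ such that for all words $u$ and letters $i$,
\[
\|\cA_t(u)\|\le Ce^{|u|\beta(t)}\exp\Big(-\delta\,\big||u|_i-\nu_i|u|\big|\Big).
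\]
\end{lemma}

\begin{proof}
Let $t,t'\in U$ and let $x$ be weakly extremal for $\sA_t$. By Lemma~\ref{freq} it has frequency vector $\nu$. Hence by \eqref{scale},
\[
\frac1n\log\|\cA_{t'}(x|n)\|\to\beta(t)+\langle\nu,t'-t\rangle=\beta(t'),
\]
so $x$ is weakly extremal for $\sA_{t'}$.

For the last assertion let $\mathbf e_0,\dots,\mathbf e_{k-1}$ be the standard basis of $\R^k$, and choose $\delta>0$ so that all $2k$ points $t\pm\delta\mathbf e_i$ lie in $U$. Applying Theorem~\ref{Wi} at these points, we obtain a constant $C$ such that
\[
e^{\pm\delta|u|_i}\|\cA_t(u)\|\le Ce^{|u|(\beta(t)\pm\delta\nu_i)}
\]
for both choices of sign. This is the required inequality.
\end{proof}

\section{Preimages of irrational points: preliminaries}

For a convex function $f$ on an open interval and $h>0$ we write
\[
\Delta_hf(s):=f(s+h)+f(s-h)-2f(s).
\]
This quantity is non-negative and non-decreasing in $h$. We call $s$ a \emph{regular point} of $f$ if there is $\sigma>0$ such that $\Delta_hf(s)\le h^{1+\sigma}$ for all sufficiently small $h>0$. Otherwise we call $s$ \emph{irregular}. In this section we show that an irrational frequency can occur only at an irregular point, and that irregular points are rare.

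For $c\in\R^k$ and $n\ge1$ define
\[
\mathcal F_n(c):=\left\{\langle\varsigma(u),c\rangle\colon 1\le|u|\le n\right\}.
\]
Although the number of words of length at most $n$ is exponential in $n$, this set has at most $(n+1)^k$ elements. If $c\in\Z^k$, then it consists of fractions with denominator at most $n$.

\begin{proposition}\label{key}
Let $\varrho(\sA)>0$, let $c\in\R^k$, and let $s$ be a regular point of the function $f(s):=\beta(sc)$. Then $\gamma:=f'(s)$ exists, and for every $K>0$,
\begin{equation}\label{liou}
\operatorname{dist}(\gamma,\mathcal F_n(c))=O(n^{-K})\qquad\text{as }n\to\infty.
\end{equation}
If $c\in\Z^k$, then $\gamma$ is rational.
\end{proposition}

\begin{proof}
Let $\sigma$ be as in the definition of a regular point. Since $\Delta_hf(s)=o(h)$, the two one-sided derivatives of $f$ at $s$ have a common value $\gamma$. The numbers $f(s\pm h)-f(s)\mp\gamma h$ are non-negative by convexity, and their sum is $\Delta_hf(s)$. Hence for all small $h>0$,
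\begin{equation}\label{upper}
f(s\pm h)\le f(s)\pm\gamma h+h^{1+\sigma}.
\end{equation}

Fix $K>0$, and apply Theorem~\ref{Mo} to the single tuple $\sA_{sc}$ with $r:=K+K/\sigma$. Since $\varrho(\sA_{sc})>0$ we may take logarithms. We obtain a constant $C$ and, for each large $n$, a word $u^{(n)}$ of length at most $n$ such that
\[
\frac{1}{|u^{(n)}|}\log\rho\big(\cA_{sc}(u^{(n)})\big)\ge f(s)-Cn^{-r}.
\]
Let $\gamma_n:=\langle\varsigma(u^{(n)}),c\rangle\in\mathcal F_n(c)$. Using the same word in \eqref{sup} at the points $(s\pm h)c$, we find that
\begin{equation}\label{lower}
f(s\pm h)\ge f(s)-Cn^{-r}\pm\gamma_nh.
\end{equation}
Together, \eqref{upper} and \eqref{lower} give $|\gamma_n-\gamma|\le h^\sigma+Cn^{-r}h^{-1}$. For large $n$ we may take $h:=n^{-K/\sigma}$, which yields
\[
|\gamma_n-\gamma|\le(1+C)n^{-K}.
\]
This proves \eqref{liou}.

Now let $c\in\Z^k$ and take $K=3$. The fractions $\gamma_n$ and $\gamma_{n+1}$ have denominators at most $n$ and $n+1$ respectively, so if they are distinct then they differ by at least $1/(n(n+1))$. Their difference is $O(n^{-3})$, so the sequence $(\gamma_n)$ is eventually constant. Its limit $\gamma$ is therefore rational.
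\end{proof}

The case $N=1$ of the next lemma is a standard fact about local dimensions of measures. We include additional parameters in order to treat the entries of the matrices as variables.

\begin{lemma}\label{dim}
Let $N\ge1$, let $V\subset\R^{N-1}$ be open (a single point if $N=1$), and let $F\colon\R\times V\to\R$ be locally Lipschitz and convex in its first variable. Then the set
\[
Z:=\{(s,y)\colon s\text{ is an irregular point of }F(\cdot,y)\}
\]
has Hausdorff dimension at most $N-1$.
\end{lemma}

\begin{proof}
It suffices to treat $Z\cap([a,b]\times V_0)$, where $V_0\subset V$ is a compact cube. Let $L\ge1$ be a Lipschitz constant for $F$ on $[a-2,b+2]\times V_0$, and fix $\sigma\in(0,1)$. For $h=2^{-j}$ with $j\ge0$, define
\[
Z_j:=\left\{(s,y)\in[a,b]\times V_0\colon \Delta_hF(s,y)\ge\tfrac14h^{1+\sigma}\right\},
\]
where $\Delta_h$ acts on the first variable. If $(s,y)\in Z$, then $\Delta_{h'}F(s,y)>(h')^{1+\sigma}$ for arbitrarily small $h'$. Rounding $h'$ up to a power of $2$, we see that each point of $Z\cap([a,b]\times V_0)$ lies in infinitely many of the sets $Z_j$.

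We now cover $Z_j$. Choose a set $Y\subset V_0$ of $O(h^{-(N-1)(1+\sigma)})$ points such that each point of $V_0$ is within $h^{1+\sigma}/(32L)$ of $Y$. Let $(s,y)\in Z_j$, and let $y'\in Y$ be within this distance of $y$. Then $\Delta_hF(s,y')\ge\frac18h^{1+\sigma}$. If $g$ denotes the right derivative of $F(\cdot,y')$, then convexity gives
\[
g(s+h)-g(s-h)\ge h^{-1}\Delta_hF(s,y')\ge\tfrac18h^\sigma.
\]
The function $g$ is non-decreasing, and its total increase on $[a-1,b+1]$ is at most $2L$. For a given $y'$, a collection of such points $s$ with mutual distances greater than $2h$ therefore has at most $16Lh^{-\sigma}$ elements. So these points are covered by at most $16Lh^{-\sigma}$ intervals of length $4h$.

Letting $y'$ range over $Y$, we conclude that $Z_j$ is covered by $O(h^{-(N-1)-N\sigma})$ sets of diameter $O(h)$. If $\kappa>N-1+N\sigma$, then the sum of the $\kappa$th powers of these diameters over all $j\ge j_0$ tends to zero as $j_0\to\infty$. Hence $Z\cap([a,b]\times V_0)$ has Hausdorff dimension at most $N-1+N\sigma$. Since $\sigma$ is arbitrary, the lemma follows.
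\end{proof}

\section{Preimages of irrational points: proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{weights}]
(i) The set of $t$ for which $\sA_t$ is locked is open by definition. Apply Lemma~\ref{dim} to $\beta$ once for each of the $k$ coordinates, taking that coordinate as the first variable. Let $Z$ be the union of the resulting sets, so that $\dim_HZ\le k-1$. If $t\notin Z$, then Proposition~\ref{key}, applied to $\sA_t$ with $c=\mathbf e_i$ and $s=0$, shows that every partial derivative of $\beta$ at $t$ exists and is rational. A convex function is differentiable wherever all of its partial derivatives exist, so $\nabla\beta(t)$ exists and belongs to $\Q^k$.

For $\nu\in\Q^k$ let $\Omega_\nu$ be the set of points at which $\beta-\langle\nu,\cdot\rangle$ attains its minimum. This is a closed convex set, possibly empty, and we have shown that these sets cover $\R^k\setminus Z$. If $t$ is an interior point of $\Omega_\nu$, then $\sA_t$ is locked at $\nu$. Every $t$ for which $\sA_t$ is not locked therefore lies in
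\[
Z\cup\bigcup_{\nu\in\Q^k}\partial\Omega_\nu.
\]
The boundary of a convex subset of $\R^k$ has dimension at most $k-1$, and the union is countable. This proves (i).

(ii) Let $f(s):=\beta(sc)$. By Lemma~\ref{dim} with $N=1$, the irregular points of $f$ form a set of dimension zero. Let $E'$ be the closed set of points which have no neighbourhood on which $f$ is affine with rational slope. If $s\in E'$ is regular, then $\gamma:=f'(s)$ is rational by Proposition~\ref{key}, and $s$ must be an endpoint of the closed interval on which $\gamma$ is a subgradient of $f$. There are only countably many such endpoints. Hence $\dim_HE'=0$.

(iii) Let $f$ be as above, now with $c\in\R^k$. Let $g$ be its right derivative, and let $\mu=f''$ be the Stieltjes measure of $g$. It suffices to show that the set $\mathcal R$ of regular points is $\mu$-null. By \eqref{liou}, $g(\mathcal R)$ is contained in
\[
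\mathcal L:=\left\{\gamma\in\R\colon\operatorname{dist}(\gamma,\mathcal F_n(c))\le n^{-k-1}\text{ for all large }n\right\}.
\]
Since $\mathcal F_n(c)$ has at most $(n+1)^k$ elements, $\mathcal L$ has Lebesgue measure zero.

Let $J$ be an interval. The function $g$ is continuous at regular points, so if $s\le s'$ both lie in $\mathcal R\cap g^{-1}(J)$, then $\mu([s,s'])=g(s')-g(s)\le|J|$. Thus $\mathcal R\cap g^{-1}(J)$ has outer $\mu$-measure at most $|J|$. Covering $\mathcal L$ by intervals of arbitrarily small total length, we conclude that $\mu(\mathcal R)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $f(s):=\log\varrho(e^s)=\beta(0,s)$. By \eqref{sup}, $f$ is a supremum of affine functions with slopes in $[0,1]$. Its right derivative $\rr(e^s)$ is therefore non-decreasing with values in $[0,1]$. By homogeneity,
\[
\beta(t_0,t_1)=t_0+f(t_1-t_0).
\]
If $\rr$ is continuous at $\alpha$, then $\beta$ is differentiable at $(0,\log\alpha)$ with gradient $(1-\rr(\alpha),\rr(\alpha))$. Part (i) now follows from Lemma~\ref{freq}.

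Apply Theorem~\ref{weights}(ii) with $c=(0,1)$, and let $E'$ be the exceptional set. Then $\log E\subset E'$, so $\dim_HE=0$. If $I$ is a step, then $\rr$ is constant on $I$. The interval $\log I$ is not contained in $E'$, so this constant is rational. This proves (ii).

Parts (iii) and (iv) follow from Lemma~\ref{affine} applied to $U:=\{(t_0,t_1)\colon e^{t_1-t_0}\in I\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{fin}]
By Theorem~\ref{main}(iii), the finiteness property holds either everywhere or nowhere on a given step. If it holds on every step, then it can fail only in $E$. A Sturmian sequence which is weakly extremal at a point of a step has rational frequencies by Theorem~\ref{main}(i) and (ii), and is therefore periodic.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{all}]
Let $\mathcal X\subset\mathcal T$ be the set of irreducible tuples of invertible matrices. It is nonempty, since a diagonal matrix with distinct nonzero diagonal entries and a cyclic permutation matrix form an irreducible pair. By Burnside's theorem, a tuple is irreducible if and only if its products, together with the identity, span the full complex matrix algebra. Hence $\mathcal T\setminus\mathcal X$ is a proper algebraic set, and has dimension at most $N-1$. The set $\mathcal X$ is open and is invariant under the maps $\sA\mapsto\sA_t$. On it $\varrho$ is positive and, by Theorem~\ref{Wi}, locally Lipschitz.

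(i) Fix a letter $i$, and let $\mathcal X_i$ be the manifold of those $\mathsf B\in\mathcal X$ for which $B_i$ has Frobenius norm $1$. The map $(s,\mathsf B)\mapsto\mathsf B_{s\mathbf e_i}$ is a diffeomorphism from $\R\times\mathcal X_i$ onto $\mathcal X$. The function
\[
F(s,\mathsf B):=\log\varrho(\mathsf B_{s\mathbf e_i})
\]
is locally Lipschitz, and is convex in $s$. Cover $\mathcal X_i$ by countably many charts and apply Lemma~\ref{dim} in each of them. We find that for all $\sA\in\mathcal X$ outside a set of dimension at most $N-1$, the point $0$ is regular for $s\mapsto\log\varrho(\sA_{s\mathbf e_i})$.

Discard these $k$ exceptional sets. For each remaining $\sA$, Proposition~\ref{key} shows that all partial derivatives of $\beta$ at $0$ exist and are rational. Hence $\beta$ is differentiable at $0$ with rational gradient, and (i) follows from Lemma~\ref{freq}.

(ii) For $\nu\in\Q^k$ and $j\ge1$ let
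\[
L_{\nu,j}:=\left\{\sA\in\mathcal X\colon\varrho(\sA_t)=e^{\langle\nu,t\rangle}\varrho(\sA)\text{ whenever }|t|\le1/j\right\}.
\]
These sets are closed in $\mathcal X$, and their union is the set of locked tuples in $\mathcal X$. By Theorem~\ref{weights}(i), for each $\sA\in\mathcal X$ the tuple $\sA_t$ is locked for almost every $t$. By Fubini's theorem there is a $t$ such that $\sA_t$ is locked for almost every $\sA$. Since $\sA\mapsto\sA_t$ is a linear automorphism of $\mathcal T$, almost every tuple is locked.

Finally let $W\subset\mathcal X$ be nonempty and open. Choose a nonempty open set $U\subset W$ and an open ball $V$ about $0$ in $\R^k$ such that $\sA_t\in W$ for all $\sA\in U$ and $t\in V$. For each $\sA\in U$, the set of $t$ for which $\sA_t$ is locked is open and dense, and so meets $V\cap\Q^k$. Thus $U$ is the union of the countably many relatively closed sets
\[
\{\sA\in U\colon\sA_t\in L_{\nu,j}\},\qquad t\in V\cap\Q^k,\quad\nu\in\Q^k,\quad j\ge1.
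\]
By Baire's theorem one of them has nonempty interior. The image of that interior under $\sA\mapsto\sA_t$ is a nonempty open subset of $W\cap L_{\nu,j}$. The union of the interiors of the sets $L_{\nu,j}$ is therefore dense, and the frequency vector is locally constant on it.
\end{proof}

\begin{remark}
Theorem~\ref{weights}(iii) restricts the shape of the \emph{joint spectrum} of E.~Breuillard and C.~Sert \cite{BS}. For a tuple of invertible matrices this is the Hausdorff limit $J\subset\R^d$, when it exists, of the sets of vectors $\frac1n(\log\sigma_1,\dots,\log\sigma_d)$ formed from the singular values of products of length $n$. With $c_i:=\log|\det A_i|$ we have
\[
\max_{y\in J}\big(y_1+s(y_1+\dots+y_d)\big)=\beta(sc).
\]
If $d\ge2$ and $J$ were a solid ellipsoid, then the left side would be smooth in $s$ with positive second derivative. So the joint spectrum of a finite subset of $\mathrm{GL}_d(\mathbb C)$, $d\ge2$, is never a solid ellipsoid.
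\end{remark}

\section{Explicit examples}

In this section we prove Theorem~\ref{examples}. Throughout, $e(s):=(\cos s,\sin s)^T$.

We begin with (i). The idea is to arrange that, for $\alpha$ just above $1$, the optimal products are composed of blocks which are almost rotations. The staircase then imitates a smooth function over a wide range of scales.

Let $\varphi:=(\sqrt5-1)/2$, let $R$ be the rotation of $\R^2$ through the angle $\pi\varphi$, and let $D:=\operatorname{diag}(\frac14,\frac12)$. Define
\begin{equation}\label{pair}
A_0:=\begin{pmatrix}I&0\\0&\frac12I\end{pmatrix},\qquad
A_1:=\begin{pmatrix}R&-RD\\R&-RD\end{pmatrix}=\begin{pmatrix}I\\I\end{pmatrix}\begin{pmatrix}R&-RD\end{pmatrix},
\end{equation}
and let $f(t):=\log\varrho(e^t)$. For integers $m\ge0$ put $M_m:=R(I-2^{-m}D)$. Every product which involves $A_1$ is a cyclic permutation of a product $A_0^{m_n}A_1\cdots A_0^{m_1}A_1$. By the factorisation in \eqref{pair}, this has the same spectral radius as $M_{m_n}\cdots M_{m_1}$. For $\lambda>0$ define
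\[
\tau(\lambda):=-\log\varrho\left(\left\{e^{-(m+1)\lambda}M_m\colon m\ge0\right\}\right)>0.
\]
Since $\rho(A_0)=1$, two applications of Theorem~\ref{BW} show that $f(t)\le\lambda$ if and only if $t\le\tau(\lambda)$. As $f$ is continuous, it follows that
\begin{equation}\label{inverse}
f(\tau(\lambda))=\lambda.
\end{equation}

We shall compare $\tau$ with an explicit function. Let $w(s):=\langle De(s),e(s)\rangle=\frac14(1+\sin^2s)$, and for $0<\lambda<1/8$ define
\[
F_\lambda(s):=\min_{m\ge0}\left((m+1)\lambda+2^{-m}w(s)\right),\qquad G(\lambda):=\frac1\pi\int_0^\pi F_\lambda(s)\,ds.
\]
The minimum is attained at $m_\lambda(s):=\#\{j\ge1\colon2^{-j}w(s)>\lambda\}$, and we have
\begin{equation}\label{opt}
\lambda<2^{-m_\lambda(s)}w(s)\le2\lambda,\qquad 2\lambda<2^{-m_\lambda(s)}\le8\lambda.
\end{equation}
The minimum may thus be restricted to those $m$ with $2^{-m}\le8\lambda$. Since $|w'|\le\frac14$, it follows that $F_\lambda$ is Lipschitz with constant $2\lambda$. It also follows from \eqref{opt} that $G(\lambda)\to0$ as $\lambda\to0$. In the next two lemmas all implied constants are absolute.

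\begin{lemma}\label{avg}
We have $\tau(\lambda)=G(\lambda)+O(\lambda^{3/2})$ as $\lambda\to0$.
\end{lemma}

\begin{proof}
Let $\varepsilon=2^{-m}$. The vector $M_me(s)$ has direction $s+\pi\varphi+O(\varepsilon)$. Its length is $e^{-\ell}$, where
\[
\ell=\varepsilon w(s)+O(\varepsilon^2)\qquad\text{and}\qquad\ell\ge\varepsilon/4.
\]
The matrix $e^{-(m+1)\lambda}M_m$ therefore multiplies the length of $e(s)$ by $e^{-b(m,s)}$, where $b(m,s):=(m+1)\lambda+\ell$.

If $\varepsilon\le64\lambda$, then
\begin{equation}\label{small}
b(m,s)\ge F_\lambda(s)-O(\lambda^2),
\end{equation}
and if $m=m_\lambda(s)$, then $b(m,s)=F_\lambda(s)+O(\lambda^2)$. If instead $\varepsilon>64\lambda$, then \eqref{opt} gives $m_\lambda(s)-m\le\log_2(\varepsilon/\lambda)$, and hence
\begin{equation}\label{large}
b(m,s)-F_\lambda(s)\ge\frac\varepsilon4-\lambda\log_2\frac\varepsilon\lambda-2\lambda\ge\frac\varepsilon8.
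\end{equation}
Here we have used the inequality $z/8\ge2+\log_2z$, which holds for $z\ge64$.

Choose a Fibonacci number $q$ with $\lambda^{-1/2}\le q\le2\lambda^{-1/2}$. This is the denominator of a convergent of $\varphi$, and the $\pi$-periodic function $F_\lambda$ has variation at most $2\pi\lambda$ over a period. The Denjoy--Koksma inequality therefore gives, for every $s_0$,
\begin{equation}\label{DK}
\bigg|\sum_{j=0}^{q-1}F_\lambda(s_0+j\pi\varphi)-qG(\lambda)\bigg|\le2\pi\lambda.
\end{equation}

Apply $q$ of the matrices $e^{-(m+1)\lambda}M_m$, with indices $m_0,\dots,m_{q-1}$, successively to $e(s_0)$. Let $s_j$ be the direction reached after $j$ of them. Let $\Xi$ be the sum of those numbers $2^{-m_j}$ which exceed $64\lambda$. Then $s_j=s_0+j\pi\varphi+O(q\lambda+\Xi)$ for every $j<q$. By \eqref{DK} and the Lipschitz bound for $F_\lambda$,
\begin{equation}\label{block}
\sum_{j=0}^{q-1}F_\lambda(s_j)=qG(\lambda)+O\big(\lambda+q\lambda(q\lambda+\Xi)\big)=qG(\lambda)+O\big(\lambda+\lambda^{1/2}\Xi\big).
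\end{equation}
Combining this with \eqref{small} and \eqref{large}, we obtain for small $\lambda$
\[
\sum_{j=0}^{q-1}b(m_j,s_j)\ge qG(\lambda)-O(\lambda)+\left(\tfrac18-O(\lambda^{1/2})\right)\Xi\ge qG(\lambda)-O(\lambda).
\]
Every product of $q$ of the matrices thus has norm at most $e^{-qG(\lambda)+O(\lambda)}$. Hence $\tau(\lambda)\ge G(\lambda)-O(\lambda/q)$.

For the reverse inequality, form an infinite product by always choosing $m_j:=m_\lambda(s_j)$. Then $\Xi=0$ in each block of $q$ factors, and by \eqref{block} the sum of the terms $b(m_j,s_j)$ over each block is $qG(\lambda)+O(\lambda)$. Hence $\tau(\lambda)\le G(\lambda)+O(\lambda/q)$. Since $\lambda/q\le\lambda^{3/2}$, the lemma follows.
\end{proof}

\begin{lemma}\label{curv}
There is $c_0>0$ such that, whenever $0<\lambda<1/16$ and $0<h\le\lambda/2$,
\[
2G(\lambda)-G(\lambda-h)-G(\lambda+h)\ge c_0h^2/\lambda.
\]
\end{lemma}

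\begin{proof}
For fixed $s$, the function $\lambda\mapsto F_\lambda(s)$ is piecewise affine with slope $m_\lambda(s)+1$. The left side therefore equals
\[
\int_0^h\frac1\pi\int_0^\pi\big(m_{\lambda-y}(s)-m_{\lambda+y}(s)\big)\,ds\,dy.
\]
The integrand is the number of integers $j$ such that $\log_2w(s)-j$ lies in the interval $J_y:=(\log_2(\lambda-y),\log_2(\lambda+y)]$. The function $\log_2w$ is Lipschitz and maps $[0,\pi]$ onto $[-2,-1]$. The image of the measure $ds/\pi$ under this function is therefore at least $c_0$ times Lebesgue measure on $[-2,-1]$, for some $c_0>0$. Since $[-2,-1]$ has length $1$, the average over $s$ is at least $c_0|J_y|\ge2c_0y/\lambda$. Integration over $y$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{examples}]
(i) We use the pair \eqref{pair}. By Lemmas~\ref{avg} and~\ref{curv} there is $C>0$ such that, for all small $\lambda$, the function $\tau$ is not affine on any subinterval $[\lambda_1,\lambda_2]$ of $[\lambda,2\lambda]$ of length $\eta:=C\lambda^{5/4}$. By \eqref{inverse}, $f$ is then not affine on $[\tau(\lambda_1),\tau(\lambda_2)]$. This interval therefore contains a point of $\log E$.

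Place $\lfloor\lambda/\eta\rfloor$ consecutive intervals of length $\eta$ in $[\lambda,2\lambda]$, and take one such point for every second interval. Since $f$ is Lipschitz with constant $1$, \eqref{inverse} shows that the increasing function $\tau$ does not decrease distances. The chosen points are thus at mutual distances at least $\eta$. They lie in $[0,\log2]$ when $\lambda$ is small, because $\tau(2\lambda)\to0$. Their number is at least a constant multiple of $\lambda^{-1/4}$, and hence of $\eta^{-1/5}$. This holds for all small $\eta$, so $E\cap[1,2]$ has lower box dimension at least $1/5$.

(ii) Define
\[
\mathsf K_0:=\left\{e(s)e(s)^T\colon0\le s\le1\right\},\qquad
\mathsf K_1:=\left\{e(s-\tfrac12)e(s)^T\colon\tfrac12\le s\le1\right\}.
\]
Consider a product of $n\ge2$ elements of $\mathsf K_0\cup\alpha\mathsf K_1$, in which the $j$th matrix to act comes from $\mathsf K_{x_j}$ and has parameter $s_j$. Let $\gamma:=\frac1n\sum_jx_j$. The norm of the product is
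\[
\alpha^{n\gamma}\prod_{j=1}^{n-1}\cos\theta_j,\qquad\text{where }\theta_j:=s_{j+1}-s_j+\tfrac12x_j\in[-1,1].
\]
The mean of the $\theta_j$ is $\gamma/2+O(1/n)$. Since $\log\cos$ is concave on $[-1,1]$, the logarithm of the norm is at most $n(\gamma\log\alpha+\log\cos(\gamma/2))+O(1)$.

Conversely let $\gamma\in[0,1]$ be given. Put $s_1:=0$, let $x_j:=1$ if $s_j\ge\frac12$ and $x_j:=0$ otherwise, and put $s_{j+1}:=s_j-\frac12x_j+\frac12\gamma$. Then every $s_j$ lies in $[0,1]$, every $\theta_j$ equals $\gamma/2$, and the letter $1$ has frequency $\gamma$. Hence
\[
\log\varrho(\mathsf K_0\cup\alpha\mathsf K_1)=\max_{0\le\gamma\le1}\big(\gamma\log\alpha+\log\cos(\gamma/2)\big).
\]
For $0<\log\alpha<\frac14$ the maximum is attained only at $\gamma=2\arctan(2\log\alpha)$. This value is therefore the derivative with respect to $\log\alpha$.

(iii) Let $(X,Y)$ be a pair of real $2\times2$ matrices without the finiteness property, such as that of \cite{HMST}, and define
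\[
A_0:=\begin{pmatrix}0&X&0\\0&0&I\\0&0&0\end{pmatrix},\qquad
A_1:=\begin{pmatrix}0&0&0\\I&0&0\\0&Y&0\end{pmatrix}.
\]
These matrices shift the three blocks in opposite directions, so $\cA(u)$ is nilpotent unless $|u|_0=|u|_1$. If $|u|_0=|u|_1=n$, then $\cA(u)$ is block diagonal. A closed path of length $2n$ through the blocks leaves the middle block exactly $n$ times, so each diagonal block is either zero or a product of $n$ factors from $\{X,Y\}$. Every such product occurs, since the middle blocks of $A_1A_0$ and $A_0A_1$ are $X$ and $Y$ respectively.

By Theorem~\ref{BW} we have $\varrho(\alpha)=(\alpha\varrho(X,Y))^{1/2}$, and so $\rr\equiv1/2$. A word attaining $\varrho(\alpha)$ would yield a product attaining $\varrho(X,Y)$, and no such product exists.
\end{proof}

\begin{remark}
For the pairs treated in \cite{MS}, the step of height $p/q$ is exponentially short in $q$, uniformly for $p/q$ in a compact subset of $(0,1)$. For the pair \eqref{pair}, the lengths of the steps within $[1,2]$ are not even $O(q^{-13})$. If they were, then removing the steps with $q\le n$ would leave $O(n^2)$ intervals of total length $O(n^{-11})$. The set $E\cap[1,2]$ would then have box dimension at most $2/11$, which is less than $1/5$.
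\end{remark}

\end{document}
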